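# Depth Collapse: One Phase-Only Layer Simulates Deep Spectral Features for Kernels with Independent Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features approximate every normalized stationary kernel at a cost that is polynomial in the inverse error and independent of the dimension. Deep spectral kernel networks aim to extend such feature maps to non-stationary kernels. However, it has been unclear what their additional layers contribute. We answer this question for every kernel with finitely many frequencies that are rationally independent up to sign. Suppose that features of any depth, each built on $Q$ Fourier units, approximate such a kernel, normalized to $k(x,x)\le1$, within $\varepsilon$ on the whole space. Then a single phase-only linear layer, as in CosNet, achieves error $O(\varepsilon\log(1/\varepsilon))$ with $O(Q^2/\varepsilon)$ Fourier units per feature. The proof also yields lower bounds that hold at every depth. Over finite-spectrum kernels of spectral mass at most one, in unrestricted dimension, the worst-case number of linear measurements needed by each feature is $\exp(\varepsilon^{-1/2+o(1)})$, whatever computation follows the measurements. A version of this bound holds for bounded-weight networks trained on a finite data set. Finally, we show that depth can save an exponential factor when the frequencies satisfy integer relations.

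## 1 Introduction

An explicit feature map turns a kernel method into a linear method and keeps the approximate Gram matrix positive semi-definite. For a stationary kernel, one random complex exponential is already an unbiased feature Rahimi and Recht [2007]. Hence $O(\varepsilon^{-2}\log n)$ Fourier units approximate the Gram matrix of any $n$ points in any dimension.

Harmonizable kernels Yaglom [1987] are the non-stationary analogue, with a spectral measure on pairs of frequencies. Sampling a pair again gives an unbiased estimate. However, it uses different maps for the two arguments and thereby loses positivity Gil-Fuster *et al.* [2023]. Spectral kernel networks keep a single map and enlarge its range by stacking layers. Most of them stack nonlinear layers Zhang *et al.* [2017]; Xue *et al.* [2019]. CosNet Xue *et al.* [2023] instead follows its Fourier layer with linear layers whose weights all have modulus one, which looks far more restrictive.

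Two questions follow. How much more can nonlinear depth represent than a phase-only layer? Can any architecture recover the dimension-free polynomial cost of the stationary case? Arguments about linear combinations of exponentials do not settle either question, because one nonlinear layer already produces infinitely many frequencies.

In this paper, we address both questions by linearizing arbitrary features. We hide a Gaussian signal in the variances of the input coordinates. A feature that makes few measurements can respond to only a few of these variances, and its first-order response can be realized by a phase-only layer. Our contributions are as follows:

- **Depth collapse (Theorem 1).** For every normalized finite-spectrum kernel with independent frequencies, one phase-only layer simulates any deep spectral architecture that approximates the kernel on the whole space. The width grows polynomially and the error by a logarithmic factor.
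- **A lower bound for all architectures (Theorem 2).** For an explicit kernel of spectral mass at most one, in dimension $\mathrm{poly}(Q)$, arbitrary functions of $Q$ adaptive linear measurements have error $\Omega(1/(\log^2Q\log\log Q))$. This is optimal up to the factor $\log\log Q$.
- **A lower bound for trained networks (Theorem 3).** On some high-dimensional set of $n$ points, a bounded-weight Lipschitz network of any depth needs $n^{\Omega(1)}$ neurons to reach an accuracy that two different Fourier maps reach with $\mathrm{polylog}(n)$ neurons.
- **Necessity of independence (Theorem 4).** For a kernel with integer frequencies and inputs on a lattice, two nonlinear layers are exponentially more efficient than a linear read-out of Fourier units.

## 2 Related Work

**Spectral kernel networks** Non-stationary Fourier features are usually obtained by symmetrizing a density on frequency pairs Samo and Roberts [2015]; Remes *et al.* [2017]; Ton *et al.* [2018]; Li *et al.* [2020]. This gives a valid kernel but restricts the spectral measure. Jawaid *et al.* [2026] remove the restriction by using a regular frequency grid, for scalar inputs and bounded spectra. The stacked models cited above are supported by experiments and, for CosNet, by a covering-number bound. We know of no published bound that compares a phase-only layer with arbitrary nonlinear features.

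**Positive decompositions and linearization** Our complexity measure is an approximate version of the $\ell_1$ decomposition cost of Balan and Jiang [2024]. Bandeira *et al.* [2024] show that the exact cost of an $N\times N$ matrix can exceed its entrywise $\ell_1$ norm by a factor $c\sqrt N$. That result concerns exact linear decompositions. Theorem 1 is closer in spirit to reductions from general algorithms to linear sketches or embeddings Li *et al.* [2014]; Andoni *et al.* [2015]. The advantage of two maps over one was studied for binary codes by Neyshabur *et al.* [2013].

**Borrowed tools** We isolate a linear term by the device of Méla [1982], in the Gaussian form used by Pisier [2017]. We sparsify by Maurey's method Pisier [1981]. The hard kernel starts from the polygon inequality studied by Fawzi *et al.* [2015] and changes bases as in the clock construction of Kitaev *et al.* [2002]. Proposition 1 combines a Chebyshev correction, as in Lee *et al.* [2016], with a walk expansion in the spirit of O'Donnell and Schramm [2019].

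## 3 Depth in Spectral Kernel Networks

In this section, we first define the kernels and the architectures. We then state the collapse theorem and analyze its consequences and its scope. All proofs are in the Supplementary Materials.

### 3.1 Preliminary

**Notations** For a vector or matrix, $\|\cdot\|_1$ is the sum of the moduli of the entries. For a kernel on $\mathbb R^d$, $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d\times\mathbb R^d$. We write $\langle B,X\rangle=\sum_{u,v}B_{uv}X_{uv}$. The letters $c,C$ denote positive absolute constants. For a positive semi-definite (PSD) matrix $G$, let
$$\gamma(G)=\min\Big\{\sum_l\|w_l\|_1^2:\ G=\sum_l w_lw_l^*\Big\}.$$

**Preliminary knowledge** A *finite-spectrum kernel* is
$$k(x,x')=\sum_{u,v}T_{uv}\,e^{i(\omega_u^\top x-\omega_v^\top x')},\tag{1}$$
with finitely many distinct frequencies $\omega_u\in\mathbb R^d$ and a PSD matrix $T$. Its *mass* is $\|T\|_1$, the total variation of its spectral measure. We put
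$$\gamma(k)=\gamma(T),\qquad \Gamma_\varepsilon(k)=\inf\{\gamma(k'):\ k'\text{ finite-spectrum},\ \|k-k'\|_\infty\le\varepsilon\}.$$

The frequencies are *independent over $\mathbb Q$* (respectively $\mathbb R$) if they lie in $\{\pm\lambda_1,\dots,\pm\lambda_D\}$ for vectors $\lambda_j$ that are linearly independent over that field. In every dimension, almost every choice of $\lambda_1,\dots,\lambda_D$ is independent over $\mathbb Q$.

Approximation by two different maps is easy when the mass is at most one. Draw $(u,v)$ with probability proportional to $|T_{uv}|$. Then
$$k(x,x')=\mathbb E\Big[\big(\|T\|_1e^{i\arg T_{uv}}e^{i\omega_u^\top x}\big)\,\overline{e^{i\omega_v^\top x'}}\Big].\tag{2}$$
By Hoeffding's inequality, $O(\varepsilon^{-2}\log n)$ draws give error $\varepsilon$ on any $n$ points.

### 3.2 Architectures

A jointly measurable random feature $\psi:\mathbb R^d\to\mathbb C$ with finite second moments defines the kernel
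$$\tilde k(x,x')=\mathbb E\big[\psi(x)\overline{\psi(x')}\big].$$
This includes every deterministic feature map with finitely many coordinates, by choosing a rescaled coordinate at random. We consider three classes, in increasing generality, and name $\tilde k$ after the class of its features.

- A **phase-only feature** of width $M$ and fixed scale $\Lambda$ is
$$\psi(x)=\frac\Lambda M\sum_{j=1}^Me^{iA_j}e^{i\eta_j^\top x},\qquad A_j\in\mathbb R.$$
Up to scale, it is one output of a CosNet with one embedding layer and equal frequency matrices.
- A **$Q$-unit feature** is $\psi(x)=F(e^{i\eta_1^\top x},\dots,e^{i\eta_Q^\top x})$, with arbitrary frequencies and arbitrary continuous $F$. We require $\mathbb E\sup_x|\psi(x)|^2<\infty$. This covers spectral kernel networks of every depth.
- A **$Q$-probe feature** is $\psi(x)=F(y_1,\dots,y_Q)$ with $y_j=a_j(y_1,\dots,y_{j-1})^\top x$, where $F$ and the $a_j$ are measurable. This covers every network in which at most $Q$ real neurons read the input.

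Only the access of each feature to the input is restricted. The number of features and the size of $F$ are free. A bound on $\|k-\tilde k\|_\infty$ concerns only the bias, so it ignores sampling error.

### 3.3 Depth collapse

**Theorem 1.** *Let $k$ be a finite-spectrum kernel with $k(x,x)\le1$ for all $x$, and let $0<\varepsilon\le1/2$. Suppose that $\|k-\tilde k\|_\infty\le\varepsilon$, where either*

1. *the frequencies of $k$ are independent over $\mathbb Q$ and $\tilde k$ is a $Q$-unit kernel, or*
2. *the frequencies of $k$ are independent over $\mathbb R$ and $\tilde k$ is a $Q$-probe kernel.*

*Then $\Gamma_{C\varepsilon\log(1/\varepsilon)}(k)\le CQ^2$. Moreover, there is a phase-only kernel $k'$ of width $M\le CQ^2/\varepsilon$ and scale $\Lambda\le CQ$ such that*
$$\|k-k'\|_\infty\le C\varepsilon\log(1/\varepsilon).$$

The constants do not depend on the dimension, the number of frequencies or the depth. The new features are bounded by $\Lambda$. Thus $O(Q^4\varepsilon^{-2}\log n)$ independent copies achieve the same order of error on any $n$ points, however large the original model was.

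The theorem also identifies what determines the cost of a kernel. In either case, let $Q_\varepsilon(k)$ be the least $Q$ for which error $\varepsilon$ is possible. Theorem 1 and Lemma 2 below give
$$c\sqrt{\Gamma_{C\varepsilon\log(1/\varepsilon)}(k)}\ \le\ Q_\varepsilon(k)\ \le\ 1+\frac{4\,\Gamma_{\varepsilon/2}(k)}{\varepsilon}.\tag{3}$$
An optimization over all networks is therefore controlled by a convex problem about the spectral matrix.

### 3.4 Analysis of the collapse

**A lower bound for all architectures** Equation (2) uses one Fourier unit on each side and has no bias. No single feature map comes close to this.

**Theorem 2.** *For all sufficiently large $Q$, put $\delta_Q=c/(\log^2Q\,\log\log Q)$.*

1. *There are a real finite-spectrum kernel $k$ of mass at most one on $\mathbb R^d$, with $d\le Q^{21}$, and a distribution $\mathcal P$ on pairs of inputs, such that every $Q$-probe kernel satisfies $\mathbb E_{\mathcal P}|k-\tilde k|\ge\delta_Q$.*
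2. *There is a real finite-spectrum kernel $k$ of mass at most one on $\mathbb R$, with frequencies in $[-2,2]$, such that every $Q$-unit kernel satisfies $\|k-\tilde k\|_\infty\ge\delta_Q$.*

In the worst case, a small error $\varepsilon$ therefore requires $Q\ge\exp\big(c/\sqrt{\varepsilon\log(1/\varepsilon)}\big)$. The following auxiliary bound shows that the exponent $1/2$ is correct.

**Proposition 1.** *Every finite-spectrum kernel of mass at most one is within $\varepsilon\le1/2$, in $\|\cdot\|_\infty$, of a phase-only kernel of width at most $\exp(C/\sqrt\varepsilon)$.*

**Trained networks** The obstruction persists when the network is chosen after seeing the data. Fix a finite set of Lipschitz activations, such as cosine, sine and ReLU. A *network of size $Q$* has $Q$ real neurons in a fixed order. Each applies one of the activations to an affine function of the input and the earlier neurons. The output $\Psi(x)\in\mathbb R^Q$ is an affine function of the neurons. All parameters have modulus at most $2^Q$.

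**Theorem 3.** *For all sufficiently large $n$, there are a real finite-spectrum kernel $k$ of mass at most one on $\mathbb R^d$, with $d\le n$, and a set $\mathcal X$ of at most $n$ points, such that every network of size $\lfloor n^{1/27}\rfloor$ satisfies*
$$\max_{x,x'\in\mathcal X}\big|\Psi(x)^\top\Psi(x')-k(x,x')\big|\ge\frac c{\log^2n\,\log\log n}.$$

By Equation (2), two different one-layer maps with $O(\log^6n)$ neurons achieve half of this error. Sharing the map thus costs an exponential factor, although the target is symmetric and PSD.

**Dependent frequencies** Nonlinear layers can exploit integer relations among the frequencies.

**Theorem 4.** *For all sufficiently large $m$ divisible by 4, there are a finite-spectrum kernel $k$ on $\mathbb R^{2m+1}$, with integer frequencies and mass at most one, and a lattice $\mathcal G$ with the following properties.*

1. *The kernel $k$ is exactly a $(2m+1)$-unit kernel. On $\mathcal G\times\mathcal G$, it has an unbiased feature with $|\psi|^2\le2m$, computed by $5m$ cosine or complex-exponential neurons in two layers that both read the input.*
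2. *If $\psi$ is a random linear combination of at most $2^{m/5}$ Fourier units and $\mathbb E\sup|\psi|^2<\infty$, then $\sup_{\mathcal G\times\mathcal G}|k-\tilde k|\ge c/m^4$.*

Taking $\varepsilon=m^{-5}$ shows that Theorem 1 is false without the independence assumption.

## 4 Conclusion

We have compared phase-only features with arbitrary deep features for non-stationary kernels. For finite-spectrum kernels with independent frequencies, the two are equivalent up to a polynomial in the width and a logarithmic factor in the error. In the worst case, no architecture restores the dimension-free polynomial cost of stationary random features. Depth can nevertheless give an exponential saving when the spectrum has arithmetic structure.

**Limitation** Theorem 1 assumes approximation on the whole space. We do not know whether its logarithmic loss, which produces the factor $\log\log Q$ in Theorem 2, is necessary. Theorem 2(1) and Theorem 3 use an input dimension larger than $Q$, and Theorem 2(2) uses the whole line. They do not exclude networks of size $\mathrm{poly}(d,1/\varepsilon)$ on bounded domains. All results concern kernel approximation and make no claim about prediction error.

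# Supplementary Materials

Section 1 proves the collapse theorem. Section 2 constructs the hard kernel and proves the remaining results.

## 1 Proof of the Depth Collapse

**Foundation setting** Let $N=2D$. Define $\varphi:\mathbb R^D\to[-1,1]^N$ by
$$\varphi_{j,\beta}(x)=\cos(x_j-\beta\pi/2),\qquad 1\le j\le D,\quad\beta\in\{0,1\}.$$
For a complex PSD matrix $T$, put $K_T(x,x')=\varphi(x)^\top T\varphi(x')$. Each $\varphi_{j,\beta}$ is a sum of two exponentials with coefficients of modulus $1/2$. Hence $K_T$ has mass at most $\|T\|_1$, and $\gamma(K_T)\le\gamma(T)$. Every finite-spectrum kernel with frequencies in $\{\pm\lambda_j\}$ can be written as
$$k(x,x')=K_T(\Omega x,\Omega x'),$$
where $T$ is PSD and $\Omega$ has rows $\lambda_j^\top$.

The set $\mathcal C_L=\{G\succeq0:\gamma(G)\le L\}$ is the convex hull of $\{ww^*:\|w\|_1^2\le L\}$, so it is compact and convex. It follows that $\gamma(\mathbb Eww^*)\le\mathbb E\|w\|_1^2$ for every random vector $w$.

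**Definition 1.** *Let $\Sigma$ be a real PSD matrix with unit diagonal. A real matrix $B$ is $\Sigma$-admissible if $B=\Sigma^{1/2}R\Sigma^{1/2}$ for a real $R$ of operator norm at most one. Equivalently, $(a^\top Bb)^2\le(a^\top\Sigma a)(b^\top\Sigma b)$ for all real $a,b$.*

**Lemma 1.** *In either case of Theorem 1, and for every $\varepsilon'>\varepsilon$, some $Q$-probe kernel on $\mathbb R^D$ is within $\varepsilon'$ of $K_T$. Moreover, $K_T(\theta,\theta)\le1$ for all $\theta$.*

*Proof.* In case 2, compose the features with a linear right inverse of $\Omega$.

In case 1, the points $\Omega x$ are dense modulo $2\pi$ by Kronecker's theorem, which gives the bound on the diagonal. Let $F_p\ge0$ be the product Fejér kernel on the $D$-torus with $\hat F_p(0)=1$ and $\hat F_p(\pm e_j)=1-1/p$. Define
$$\psi_p(\theta)=\lim_{r\to\infty}\frac1{(2r)^d}\int_{[-r,r]^d}\psi(x)F_p(\theta-\Omega x)\,dx.$$
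The feature $\psi$ is a uniform limit of exponential sums with frequencies in the group $E$ generated by $\eta_1,\dots,\eta_Q$. So the limit exists. It is a trigonometric polynomial in $\theta$ whose frequencies $\nu\in\mathbb Z^D$ satisfy $\Omega^\top\nu\in E$.

Since $\Omega^\top$ is injective on $\mathbb Z^D$, these $\nu$ lie in a subgroup of rank at most $Q$. Therefore $\psi_p$ is a $Q$-probe feature.

The same averaging maps $1$ to $1$ and $\varphi(\Omega x)$ to $(1-1/p)\varphi(\theta)$. By dominated convergence and $F_p\ge0$, the kernel of $\psi_p$ is within $\varepsilon$ of $(1-1/p)^2K_T$. It remains to take $p$ large. □

**Lemma 2.** *For every $M\ge1$, a finite-spectrum kernel $k$ is within $2\gamma(k)/M$ of a phase-only kernel of width $M$ and scale $\sqrt{\gamma(k)}$.*

*Proof.* Assume $k\ne0$ and let $\Lambda^2=\gamma(k)$. By rescaling an optimal decomposition, write the matrix in Equation (1) as $\mathbb Eww^*$ with $\|w\|_1=\Lambda$. Given $w$, draw $v_1,\dots,v_M$ independently with probabilities $|w_v|/\Lambda$. Put $\eta_j=\omega_{v_j}$ and $A_j=\arg w_{v_j}$. Then
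$$\mathbb E\,\psi(x)\overline{\psi(x')}=\Big(1-\frac1M\Big)k(x,x')+\frac{\Lambda^2}M\,\mathbb E\,e^{i\eta_1^\top(x-x')}.$$
The claim follows from $|k|\le\Lambda^2$. □

**Lemma 3.** *Let $z$ be a standard Gaussian vector in $\mathbb R^D$, and let $\psi$ be a square-integrable $Q$-probe function. Then*
$$\sum_{j=1}^D\big|\mathbb E\,\psi(z)(z_j^2-1)\big|\le3Q\,\big(\mathbb E|\psi(z)|^2\big)^{1/2}.$$

*Proof.* We may assume $Q\le D$. By Gram–Schmidt, we may also assume that the successive probes are orthonormal, replacing any redundant probe by a new one. By induction on the probes, the answers $y_1,\dots,y_Q$ are independent standard Gaussians. Conditionally on them, $z\sim\mathcal N(\mu,I-\Pi)$, where $\Pi$ projects onto the span of the probes and $\mu=\sum_ly_la_l$. Thus
$$\mathbb E[z_j^2-1\mid y]=\mu_j^2-\Pi_{jj}.$$
Since $\psi$ is a function of $y$, the sum in the lemma is at most $\mathbb E\big[|\psi|(\|y\|_2^2+Q)\big]$. The $L^2$ norm of $\|y\|_2^2+Q$ is at most $\sqrt{Q^2+2Q}+Q\le3Q$. The Cauchy–Schwarz inequality completes the proof. □

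**Lemma 4 (linearization).** *Let $\Sigma$ be a real $N\times N$ PSD matrix with unit diagonal. There are a law $P$ on $\mathbb R^D$, couplings $P_{B,s}$ of $P$ with itself for $\Sigma$-admissible $B$ and $|s|\le1$, and probability measures $\pi_\ell$ on $[-\frac12,\frac12]$ for integers $\ell\ge1$, with the following property.*

*Let $T$ be PSD with $K_T(x,x)\le1$ for all $x$, and let $\tilde k$ be a $Q$-probe kernel with $V=\mathbb E_P\tilde k(x,x)<\infty$. Then there is a PSD matrix $G$ with $\gamma(G)\le6400\,Q^2V$ such that, for every admissible $B$ and every $\ell$,*
$$|\langle B,T-G\rangle|\le350\,\ell\left(\int\mathbb E_{P_{B,s}}|K_T-\tilde k|\,d\pi_\ell(s)+2^{-\ell}(1+V)\right).\tag{4}$$

*Proof.* **Part 1: the input law.** Define
$$h(y)=\frac{2+\sin y}4,\qquad\tau(y)=\sqrt{-2\log h(y)},\qquad\rho=\frac{\tau'}{\tau}=-\frac{h'}{h\tau^2}.$$
Then $\frac12\le\tau^2\le4$ and $|\rho|\le2$.

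Draw independent standard Gaussian vectors $\zeta\in\mathbb R^N$ and $z\in\mathbb R^D$, and independent fair bits $\beta_1,\dots,\beta_D$. Put $g=\Sigma^{1/2}\zeta$, and let $P$ be the law of
$$x_j=\beta_j\pi/2+\tau(g_{j,\beta_j})\,z_j,\qquad1\le j\le D.$$
Since $\mathbb E\cos(\tau z_j)=e^{-\tau^2/2}$ and $\mathbb E\sin(\tau z_j)=0$, we have
$$\mathbb E[\varphi_v(x)\mid g]=h(g_v)/2.\tag{5}$$
Each $g_v$ is a standard Gaussian. Hence $\kappa=\mathbb Eh'(g_v)/2=e^{-1/2}/8$ does not depend on $v$.

**Part 2: the first-order response.** For a function $\psi\in L^2(P)$, define $w(\psi)\in\mathbb C^N$ by
$$w(\psi)_{j,\beta}=\kappa^{-1}\,\mathbb E\big[\psi(x)\,\mathbf 1\{\beta_j=\beta\}\,\rho(g_{j,\beta})\,(z_j^2-1)\big].$$
This is a bounded linear map of $\psi$.

If $\psi$ is bounded, let $u(g)$ be its average over $z$ and the bits, defined for every $g\in\mathbb R^N$. Differentiating the Gaussian density shows that $u$ is smooth with bounded gradient, and that $\kappa\,w(\psi)=\mathbb E\nabla u(g)$. Gaussian integration by parts then gives
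$$\mathbb E[\psi(x)\zeta]=\kappa\,\Sigma^{1/2}w(\psi).\tag{6}$$
By density, Equation (6) holds on all of $L^2(P)$. By Equation (5), $w(\varphi_v)=e_v$.

Given $g$ and the bits, $x$ is an affine function of $z$. A $Q$-probe function of $x$ is therefore a $Q$-probe function of $z$. Applying Lemma 3 conditionally, followed by Jensen's inequality, yields
$$\|w(\psi)\|_1\le6\kappa^{-1}Q\,\|\psi\|_{L^2(P)}\le80\,Q\,\|\psi\|_{L^2(P)}.$$
Set $G=\mathbb E_\psi\,w(\psi)w(\psi)^*$, averaging over the features of $\tilde k$. Then $\gamma(G)\le6400\,Q^2V$.

**Part 3: the coupling.** Write $B=\Sigma^{1/2}R\Sigma^{1/2}$. Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $sR$. Build $x,x'$ from them with independent copies of $z$ and of the bits. Let $P_{B,s}$ be the law of $(x,x')$.

Let $\Phi_j$ be the $j$-th Hermite coefficient tensor of $\mathbb E[\psi(x)\mid\zeta]$, normalized by Parseval's identity. Then $\sum_j\|\Phi_j\|_2^2\le\|\psi\|_{L^2(P)}^2$. Mehler's formula (Janson [1997], Chapter 4) states that
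$$\mathbb E_{P_{B,s}}\psi(x)\overline{\psi(x')}=\sum_{j\ge0}s^j\,\Phi_j^\top R^{\otimes j}\,\overline{\Phi_j}.$$
The coefficients have absolute sum at most $\|\psi\|^2_{L^2(P)}$. By Equation (6), the coefficient of $s$ is $\kappa^2\langle B,w(\psi)w(\psi)^*\rangle$.

Apply this expansion to the features of $\tilde k$. Apply it also to the functions $t_l^\top\varphi$, where $T=\sum_lt_lt_l^*$, noting that $w(t_l^\top\varphi)=t_l$. Subtraction gives
$$\Delta(s):=\mathbb E_{P_{B,s}}(K_T-\tilde k)=\sum_j\Delta_js^j,\qquad\sum_j|\Delta_j|\le1+V,\qquad\Delta_1=\kappa^2\langle B,T-G\rangle.$$

**Part 4: extracting the linear term.** Bernstein's inequality gives $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$ for real polynomials of degree at most $\ell$. By the Hahn–Banach theorem, a signed measure $\sigma_\ell$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, represents $p\mapsto p'(0)$ on these polynomials. Let $\pi_\ell$ be the normalization of $|\sigma_\ell|$.

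For $j>\ell$, the $j$-th moment of $\sigma_\ell$ has modulus at most $2\ell\,2^{-\ell}$. Therefore
$$|\Delta_1|\le2\ell\left(\int|\Delta|\,d\pi_\ell+2^{-\ell}(1+V)\right).$$
Since $2\kappa^{-2}=128e<350$, Equation (4) follows. □

**Proof of Theorem 1.** By Lemma 1, some $Q$-probe kernel is within $2\varepsilon$ of $K_T$. For this kernel, $V\le2$ for every $\Sigma$. Put $L=12800\,Q^2$, $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $\delta=1750\,\ell\varepsilon$. By Lemma 4, for every $\Sigma$ there is $G_\Sigma\in\mathcal C_L$ such that
$$|\langle B,T-G_\Sigma\rangle|\le\delta\quad\text{for all $\Sigma$-admissible }B.$$

We now remove the dependence on $\Sigma$. Consider any distribution of triples $(a,b,\xi)$ with $a,b\in\{\pm1\}^N$ and $\xi\in\mathbb C$, $|\xi|=1$. Define
$$\Sigma=\tfrac12\mathbb E(aa^\top+bb^\top),\qquad B_1=\tfrac12\mathbb E[\Re(\xi)\,ab^\top],\qquad B_2=\tfrac12\mathbb E[\Im(\xi)\,ab^\top].$$
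The matrix $\Sigma$ has unit diagonal, and both $B_i$ are $\Sigma$-admissible by the Cauchy–Schwarz inequality. Hence
$$\mathbb E\,\Re\big(\xi\,a^\top(T-G_\Sigma)b\big)\le4\delta.$$
This expression is affine in the distribution and in the matrix, and both range over compact convex sets. The minimax theorem gives a single $G\in\mathcal C_L$ with $|a^\top(T-G)b|\le4\delta$ for all sign vectors $a,b$.

By convexity, the same bound holds for $a,b\in[-1,1]^N$. Thus $K_G(\Omega x,\Omega x')$ is within $4\delta$ of $k$, and $\Gamma_{4\delta}(k)\le L$. Lemma 2 with $M=\lceil2L/\varepsilon\rceil$ completes the proof. □

## 2 Proof of the Lower Bounds and Their Complements

**Foundation setting** Let $m$ be a positive multiple of 4, and let $\mathrm{dist}$ be the cyclic distance on $\{0,\dots,2m-1\}$. Put
$$S_t=\{1,\dots,t\}\quad(t\le m),\qquad S_t=\{t-m+1,\dots,m\}\quad(t>m).$$
Then $|S_t\triangle S_{t'}|=\mathrm{dist}(t,t')$.

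Let $J$ be the $4\times4$ all-ones matrix and let $H=J/2-I$. The matrix $H$ is symmetric and orthogonal, with entries $\pm\frac12$. Let $U_t$ be the $m$-fold tensor product with $H$ in the positions $S_t$ and $I$ elsewhere.

For an even function $f:\mathbb Z\to\mathbb R$ supported in $(-m,m)$, define the $2m\times2m$ matrix
$$[f]_{tt'}=\sum_{j\in\mathbb Z}(-1)^jf(t-t'+2mj).$$
Its eigenvectors are $(e^{i\alpha t})_t$, where $\alpha$ runs over the $2m$ odd multiples of $\pi/2m$ modulo $2\pi$. The eigenvalues are $\hat f(\alpha)=\sum_sf(s)\cos(s\alpha)$.

Let $f^\sharp$ be the matrix of order $N=2m\,4^m$ with blocks $[f]_{tt'}U_tU_{t'}$. It is orthogonally similar to $[f]\otimes I$.

Take $q(0)=2\cos(\pi/2m)$, $q(\pm1)=-1$ and $q=0$ elsewhere. With $f_r(s)=\max(0,1-|s|/r)$, define
$$T=\frac{q^\sharp}{6N},\qquad b=\frac{2f_m-f_{m/2}}3,\qquad B=b^\sharp,\qquad\Sigma=\Big(\frac{2f_m+f_{m/2}}3\Big)^\sharp.$$
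Note that $0\le b\le\frac13$, and that $b(s)=\frac13$ for $|s|\le m/2$.

**Lemma 5.** *The matrix $T$ is PSD with $\|T\|_1\le1$. The matrix $\Sigma$ is PSD with unit diagonal, and $B$ is $\Sigma$-admissible. Every PSD matrix $G$ satisfies*
$$\langle B,G-T\rangle\ge\frac1{18m^2}-m\,2^{-m/4}\gamma(G).\tag{7}$$

*Proof.* We have $\hat q(\alpha)=2\cos(\pi/2m)-2\cos\alpha\ge0$ at every odd multiple of $\pi/2m$, so $T$ is PSD. Each row of $q^\sharp$ has absolute sum at most $2+2+2$, so $\|T\|_1\le1$.

The functions $\hat f_r$ are Fejér kernels and hence nonnegative. Therefore $\Sigma\pm B\succeq0$, which gives positivity and admissibility. The diagonal blocks of $\Sigma$ equal $I$. Moreover,
$$\langle B,T\rangle=\frac{4^m\cdot2m}{6N}\cdot\frac{2\cos(\pi/2m)-2}3\le-\frac1{18m^2}.$$

It remains to prove $w^*Bw\ge-m\,2^{-m/4}\|w\|_1^2$ for all $w$. Call an ordered pair $(t,t')$ *far* if $\mathrm{dist}(t,t')>m/4$.

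Let $y\in\mathbb C^{2m}$, and let $t_0$ maximize $|y_t|$. On the arc $W=\{t:\mathrm{dist}(t,t_0)\le m/4\}$, the matrix $[b]$ equals $\frac13\epsilon\epsilon^\top$ for a sign vector $\epsilon$. Its restriction to $W$ is thus PSD, and
$$y^*[b]y\ge-\frac23\sum_{t\notin W}|y_t|\cdot2m|y_{t_0}|\ge-m\sum_{\text{far}}|y_t||y_{t'}|.\tag{8}$$

Now split $w$ into blocks $w_t$, and put $y_t(v)=(U_tw_t)_v$. Then $w^*Bw=\sum_vy(v)^*[b]\,y(v)$. With entrywise moduli,
$$\sum_v|y_t(v)||y_{t'}(v)|\le|w_t|^\top|U_t||U_{t'}||w_{t'}|.$$
The matrix $|U_t||U_{t'}|$ is a tensor product of factors $I$, $J$ and $J/2$. The factor $J/2$ occurs exactly in the positions $S_t\triangle S_{t'}$. Its entries are therefore at most $2^{-\mathrm{dist}(t,t')}$. Summing Equation (8) over $v$ proves the claim. □

**Proof of Theorem 2.** Let $m$ be the least multiple of 4 with $2^{m/10}\ge Q$. Put $k=K_T$ on $\mathbb R^d$, where $d=N/2$. For large $Q$, we have $d\le Q^{21}$.

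Let $\ell=\lceil4\log_2m\rceil$. Let $\mathcal P$ be the equal mixture of $\int P_{B,s}\,d\pi_\ell(s)$ and the law of $(x,x)$ with $x\sim P$.

Put $E=\mathbb E_{\mathcal P}|k-\tilde k|$. We may assume $E\le1$, and then $V\le3$. Lemma 4 gives a matrix $G$ with $\gamma(G)\le19200\cdot2^{m/5}$. Equations (7) and (4) imply
$$\frac1{18m^2}-19200\,m\,2^{-m/20}\le350\,\ell\,(2E+4m^{-4}).$$
For large $m$, it follows that $E\ge c/(m^2\log m)$. This proves part 1.

For part 2, choose rationally independent $\lambda_1,\dots,\lambda_d\in[1,2]$, and take the kernel $K_T(\lambda x,\lambda x')$ on $\mathbb R$. By Lemma 1, a $Q$-unit kernel with error below $\delta_Q$ would give a $Q$-probe kernel contradicting part 1. □

**Proof of Proposition 1.** Here $T$ denotes the matrix of the given kernel in Equation (1), with its zero rows and columns removed. Let $Z$ be the diagonal matrix of the row sums of $|T|$, and let $S=Z^{-1/2}TZ^{-1/2}$. The matrix $TZ^{-1}$ has $\ell_1$ operator norm one and is similar to $S$. Hence $0\preceq S\preceq I$. Also, $\operatorname{tr}Z\le1$.

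Let $r=\lceil\varepsilon^{-1/2}\rceil$, and let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Define
$$F(y)=y+\frac{\mathsf T_r(1-2y)^2}{4r^2}.$$
For $y<0$, we have $\mathsf T_r(1-2y)\ge1+2r^2|y|$. So $F\ge0$ on $\mathbb R$, and $F=|p|^2$ there for a complex polynomial $p$ of degree $r$. Since $|p|^2\le2$ on $[0,1]$, its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $C^r$.

Put $G=Z^{1/2}F(S)Z^{1/2}$. Then $G=\sum_vw_vw_v^*$, where
$$w_v=Z^{1/2}p(S)e_v=Z_{vv}^{1/2}\,p(TZ^{-1})e_v.$$
Therefore $\gamma(G)\le C^{2r}$. The kernels with matrices $T$ and $G$ differ by at most $\|F(S)-S\|_{\rm op}\operatorname{tr}Z\le\varepsilon/4$. Lemma 2 completes the proof. □

**Proof of Theorem 3.** Let $Q=\lfloor n^{1/27}\rfloor$, and take $k$, $\mathcal P$ and $\delta=\delta_Q$ from Theorem 2(1).

Let $\Psi^\circ$ be the radial projection of $\Psi$ onto the ball of radius $\sqrt2$. Its coordinates are $Q$-probe features. Hence, for every network, the loss
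$$\big|\Psi^\circ(x)^\top\Psi^\circ(x')-k(x,x')\big|\in[0,3]$$
has mean at least $\delta$ under $\mathcal P$.

A network has at most $Q^{23}$ parameters. For inputs with $\|x\|_\infty\le Q$, induction over the neurons bounds their values and their Lipschitz constants in the parameters by $\exp(O(Q^2))$. So there is a fixed family of $\exp(O(Q^{25}))$ networks that approximates the loss of every network within $\delta/4$ on such inputs. The implied constants may depend on the set of activations.

Draw $Q^{26}$ independent pairs from $\mathcal P$, and let $\mathcal X$ consist of their at most $2Q^{26}\le n$ points. Since $|x_j|\le\pi/2+2|z_j|$, all points satisfy $\|x\|_\infty\le Q$ with probability tending to one.

By Hoeffding's inequality and a union bound, every member of the family has empirical loss at least $3\delta/4$, except with probability
$$\exp\big(O(Q^{25})-cQ^{26}\delta^2\big)\to0.$$
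Fix a sample with both properties. Then every network has empirical loss at least $\delta/2$.

Suppose that some network had error below $\delta/2$ on all of $\mathcal X\times\mathcal X$. The diagonal entries would give $\Psi=\Psi^\circ$ on $\mathcal X$. Its empirical loss would then be below $\delta/2$, a contradiction. □

**Proof of Theorem 4.** Index the rows of the matrix $T$ of Lemma 5 by $(t,v)$, with $0\le t<2m$ and $v\in\{0,1\}^{2m}$. Use $(t,v)$ itself as the frequency. Write $k_X$ for Equation (1) with matrix $X$, and let $k=k_T$. Write $x=(\theta,z)$, and put $\mathcal G=\frac\pi m\mathbb Z\times(\pi\mathbb Z)^{2m}$.

**Part 1.** A factorization of $T$ gives features that are polynomials in $e^{ix_1},\dots,e^{ix_{2m+1}}$. So $k$ is a $(2m+1)$-unit kernel.

For $z\in(\pi\mathbb Z)^{2m}$, the vector $(e^{iv^\top z})_v$ is an eigenvector of $U_t$. Its eigenvalue is
$$u_t(z)=\exp\Big(\frac{i\pi}4\sum_{j\in S_t}\big(3-\cos z_{2j-1}-\cos z_{2j}-\cos(z_{2j-1}+z_{2j})\big)\Big)\in\{\pm1\}.$$
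On $\mathcal G\times\mathcal G$, it follows that
$$k(x,x')=\frac{\mathbf 1\{z\equiv z'\bmod2\pi\}}{12m}\sum_{t,t'}[q]_{tt'}\,u_t(z)u_{t'}(z')\,e^{i(t\theta-t'\theta')}.$$

Draw $y$ uniformly from $\{0,1\}^{2m}$, and independently draw $\alpha$ uniformly from the odd multiples of $\pi/2m$ modulo $2\pi$. Since $[q]_{tt'}=\mathbb E\,\hat q(\alpha)e^{i\alpha(t-t')}$, the feature
$$\psi(x)=\sqrt{\frac{\hat q(\alpha)}{12m}}\ \sum_tu_t(z)\,e^{i(y^\top z+t(\theta+\alpha))}$$
is unbiased on $\mathcal G\times\mathcal G$. It satisfies $|\psi|^2\le2m$. It uses $3m$ cosine neurons followed by $2m$ complex-exponential neurons.

**Part 2.** Suppose that the error on $\mathcal G\times\mathcal G$ is $\varepsilon\le1$. Average each feature over shifts in growing boxes of $2\pi\mathbb Z^{2m+1}$. In the limit, this deletes the non-integer frequencies. By dominated convergence and the periodicity of $k$, the error does not increase.

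Our $N$ exponentials are exactly the characters of $\mathcal G/2\pi\mathbb Z^{2m+1}$. Each averaged feature therefore has a coefficient vector $w$ with at most $2^{m/5}$ nonzero entries. The averaged kernel equals $k_G$ on $\mathcal G\times\mathcal G$, where $G=\mathbb Eww^*$. By Parseval's identity, $\operatorname{tr}G\le2$, and so $\gamma(G)\le2\cdot2^{m/5}$.

For any matrix $X$, diagonalizing the $U_t$ gives
$$\langle B,X\rangle=\sum_{t,t'}[b]_{tt'}\,\mathbb E_{\theta,\theta',z}\Big[u_t(z)u_{t'}(z)\,e^{-i(t\theta-t'\theta')}\,k_X\big((\theta,z),(\theta',z)\big)\Big],$$
where $\theta,\theta',z$ are independent and uniform on their lattices modulo $2\pi$. Hence $|\langle B,G-T\rangle|\le4m^2\varepsilon/3$. Comparing this with Equation (7) gives $\varepsilon\ge c/m^4$ for large $m$. □
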